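# R-Hop SDDM Solvers: Optimal Sparsity & Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the R-Hop solver of Tutunov, Bou-Ammar and Jadbabaie, every node processes all of the up to $\alpha$ nodes within distance $R$. We ask how many of them a solver for symmetric diagonally dominant M-matrices really needs, and answer with matching upper and lower bounds.

For condition number $\kappa$, precision $\epsilon$ and $32R^2\le\alpha\le e^R$, the worst-case number of nonzeros per row in an R-Hop approximate inverse is $\alpha^{\Theta(\kappa\log^2(1/\epsilon)/R^2)}$, up to a factor polynomial in $\kappa/\epsilon$. This holds for all $R\ge100\sqrt\kappa\ln(1/\epsilon)$. If each node receives one number per time step from within $R$ hops, the optimal worst-case time on bounded-degree networks is
$$\Theta\Big(\frac{\sqrt{\kappa\log\alpha}}{R}\log\frac1\epsilon\Big)\qquad\text{whenever } R\log^3(2R)\le\sqrt\kappa .$$
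We also determine the gain from receiving $s$ numbers per step. The lower bounds hold for randomized, adaptive, nonlinear solvers designed for the given matrix. Finally, we apply the solver to Newton directions in network flow optimization.

## 1 Introduction

Linear systems in symmetric diagonally dominant M-matrices (SDDM) can be solved in nearly linear time [1], and in polylogarithmic parallel depth by means of inverse chains [2]. On a network, the cost also depends on how far a node can communicate. Tutunov, Bou-Ammar and Jadbabaie [3] made this range a parameter. Their solver exchanges values over at most $R$ hops and takes
$$\mathcal O\Big(\Big(\frac{\alpha\kappa}{R}+\alpha Rd_{\max}\Big)\log\frac1\epsilon\Big)\tag{1}$$
time steps. Here $\alpha$ bounds the size of an R-Hop neighborhood and $d_{\max}$ is the maximal degree.

A longer range saves a factor $R$ in (1) and costs a factor $\alpha$. Since $\alpha>R$ until a neighborhood covers the network, the bound shows no net gain from the range. This raises the question that we study: *how much of its R-Hop neighborhood does a node have to hear from?*

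Two classical methods suggest opposite answers. Chebyshev polynomials attain the optimal radius $\sqrt\kappa\log(1/\epsilon)$, but use the whole neighborhood [4]. Random walks use few nodes, but may travel a distance of order $\kappa$ or more [5]. To our knowledge, it was not known what happens between these radii, nor whether a sparse solver can attain the Chebyshev radius.

**Contributions:** We first treat solvers in which every node reads some entries of the right-hand side and outputs its component of the solution. At any fixed multiple of the Chebyshev radius, a fixed power of $\alpha$ entries must be read. The exponent then decays as $1/R^2$, and this rate is optimal (Theorem 1).

We then treat solvers that run for many rounds. After a preprocessing of the matrix, the term $\alpha\kappa/R$ in (1) can be replaced by $\sqrt{\kappa\log\alpha}/R$ on bounded-degree networks, and by nothing smaller (Theorem 2). In particular, when neighborhoods grow exponentially, range $R$ gives a worst-case speed-up of exactly order $\sqrt R$ over one-hop Chebyshev iteration. The full speed-up $R$ requires hearing from $\alpha^{\Omega(1)}$ nodes per round.

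Both lower bounds come from one construction. It is a graph of maximal degree three that carries many harmonic "height functions". Any small set of nearby nodes has nearly constant height in most of them, and therefore misses sources that still influence the solution.

## 2 Background

### 2.1 Problem Setting

Let $M$ be an $n\times n$ SDDM matrix, that is, symmetric, positive definite and diagonally dominant, with non-positive off-diagonal entries. Its graph $\mathcal G$ joins $u\neq v$ when $M_{uv}\ne0$, and $\mathbb N_R(v)$ is the set of nodes within $R$ hops of $v$. A matrix is *R-Hop* if its $(u,v)$ entry vanishes for $u\notin\mathbb N_R(v)$.

Let $x^\star=M^{-1}b$ and $\|x\|_M^2=x^{\mathsf T}Mx$. A solver is *$\epsilon$-accurate* if, for every $b$, its output satisfies $\|\tilde x-x^\star\|_M\le\epsilon\|x^\star\|_M$ with probability at least $2/3$.

Throughout, $\epsilon\in(0,\frac12]$, and $R,s,T$ are positive integers. The number $\kappa\ge2$ bounds the condition number of $M$, and $\alpha\ge\max\{3,R\}$ bounds every $|\mathbb N_R(v)|$. We write
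$$\beta=\min\{R,\ln\alpha\}\ge1,\qquad\Lambda=\kappa\ln^2(1/\epsilon).$$
The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

**Definition (Probe solver).** In an *$(R,s)$-probe solver*, each node $v$ reads at most $s$ entries $b_u$ with $u\in\mathbb N_R(v)$, possibly adaptively, and outputs $\tilde x_v$.

Multiplication by an R-Hop matrix with $s$ nonzeros per row is a special case.

**Definition (Protocol).** In an *$(R,s)$-protocol*, node $v$ starts with $b_v$. In every round it selects at most $s$ nodes of $\mathbb N_R(v)$ and receives a message from each. Being selected conveys no information. After $T$ rounds, $v$ outputs $\tilde x_v$.

In both models the algorithm may depend on $M$ and may use shared randomness. Our lower bounds allow adaptive selections and messages of any size. Our protocols are deterministic and linear. They follow a fixed schedule, in which each node sends and receives at most $s$ real numbers per round. For $s=1$, a round is thus a time step in the sense of [3], where a value from within $R$ hops costs one step.

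### 2.2 Walks & Approximations

For the upper bounds, scale $M$ so that $I/\kappa\preceq M\preceq I$, and split it as $M=I-P$. Then $P$ is symmetric and entrywise non-negative, its row sums are at most one, and $0\preceq P\preceq(1-1/\kappa)I$. A *walk* $\gamma=(\gamma_0,\dots,\gamma_t)$ is a sequence of nodes whose weight $w(\gamma)=\prod_iP_{\gamma_{i-1}\gamma_i}$ is positive. The walks of a given length from a given node have total weight at most one.

As in [2], $X\approx_aY$ means $e^{-a}X\preceq Y\preceq e^aX$. This relation is preserved by sums, inverses and congruences, and its parameters add under composition. We write $\mathsf T_k$ for the $k$-th Chebyshev polynomial, and $|p|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$. The three-term recurrence gives $|\mathsf T_k|_1\le3^k$.

We need three lemmas, which are proved in Section 6. The first follows from the Carne–Varopoulos bound [6, 7].

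**Lemma 1.** *Let $1\le r\le R$ and $0\le t'\le t$ be integers, with $t\ge1$. The walks of length $t'$ from $v$ that reach distance $r$ from $v$ have total weight at most $2t\alpha e^{-r^2/(2t)}$.*

The second applies the discrepancy theorem of Kyng, Luh and Song [8].

**Lemma 2.** *Let $y_e$ be vectors indexed by pairs $e=\{u,v\}$ of nodes, with $\sum_ey_ey_e^{\mathsf T}\preceq I$. Suppose that $\tau_e\ge\|y_e\|^2$ and $\sum_{e\ni v}\tau_e\le\tau$ for every node $v$, where $\tau\ge1$. For each $\delta\in(0,1]$ there are $c_e\ge0$ such that*
$$\Big\|\sum_e(c_e-1)y_ey_e^{\mathsf T}\Big\|\le\delta$$
*and every node lies in at most $192\tau/\delta^2$ pairs with $c_e\neq0$.*

The third shows that one sparse R-Hop exchange can stand in for far more than $R$ steps of the walk.

**Lemma 3.** *Let $\delta\in(0,\frac12]$, and let $t$ be a positive integer with $t\le\max\{R,\ R^2/(80\ln(\alpha/\delta))\}$. There is a symmetric R-Hop matrix $A$ with $\mathcal O(d_{\max}/\delta^2)$ off-diagonal nonzeros per row such that*
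$$-\delta(I-P^t)\preceq A-P^t\preceq\delta(I-P^t).$$

## 3 Sparse R-Hop SDDM Solvers

Our first theorem determines how many nodes must be consulted at a given radius.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold.*

*(a) If $R\ge100\sqrt\Lambda$, there is a symmetric R-Hop matrix $Z$ with $\|Zb-x^\star\|_M\le\epsilon\|x^\star\|_M$ for all $b$ and with at most*
$$\kappa^2\epsilon^{-C}\exp\big(C\beta\Lambda/R^2\big)$$
*nonzeros per row.*

*(b) Let $\epsilon\le\epsilon_0$ and $\alpha\ge32R^2$, and suppose that $s+1<\exp(c\beta\Lambda/R^2)$. Then some SDDM matrix with parameters $\kappa,R,\alpha$, unit edge weights and $d_{\max}=3$ has no $\epsilon$-accurate $(R,s)$-probe solver.*

The second determines the number of rounds. Put
$$\Phi=\frac{\sqrt\kappa}{R}\sqrt{1+\frac{\beta}{\ln(s+1)}}.$$

**Theorem 2.**

*(a) Every SDDM matrix has an $\epsilon$-accurate $(R,s)$-protocol with $\mathcal O\big(d_{\max}(\Phi+\log^3(2R))\log\frac1\epsilon\big)$ rounds.*

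*(b) Let $\epsilon\le\epsilon_0$ and $\alpha\ge32R^2$, and suppose that $T<c\,\Phi\ln\frac1\epsilon$. Then some SDDM matrix with parameters $\kappa,R,\alpha$, unit edge weights and $d_{\max}=3$ has no $\epsilon$-accurate $(R,s)$-protocol with $T$ rounds.*

For bounded degree, the two parts of Theorem 2 agree up to a constant factor whenever $\Phi\ge\log^3(2R)$. We prove the two upper bounds first and the two lower bounds afterwards.

### 3.1 The One-Shot Solver

We apply Chebyshev acceleration to a power of $P$. A higher power needs a lower Chebyshev degree, so the coefficients are smaller and the result is easier to sparsify. Lemma 1 tells us how high a power fits within $R$ hops.

*Proof of Theorem 1(a).* Let $L=\ln(1/\epsilon)$ and set
$$k=\big\lceil6L+1440\,\beta\Lambda/R^2\big\rceil,\qquad\delta=36L^2/k^2\le1,\qquad j=\lceil\kappa\delta\rceil,\qquad t=jk.$$
Since $1\le2L$, $L\le\sqrt\Lambda\le R/100$ and $\beta\le R$, we have $k\le R/2$. Moreover,
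$$t\le k+36\Lambda/k\le2\kappa k.\tag{2}$$
Define the polynomials
$$q(x)=\frac{\mathsf T_k((1+\delta)x^j)}{\mathsf T_k(1+\delta)},\qquad p(x)=\frac{1-q(x)}{1-x}.$$
The coefficients $q_i$ of $q$ sum to one, so $p=\sum_iq_i(1-x^i)/(1-x)$. Hence $\deg p<t$ and $|p|_1\le W:=t6^k$.

**Claim 1.** *The matrix $Z'=p(P)$ satisfies $\|I-M^{1/2}Z'M^{1/2}\|\le\epsilon/3$.*

The matrix inside the norm is $q(P)$. The spectrum of $(1+\delta)P^j$ lies in $[0,(1+\delta)e^{-\delta}]\subseteq[0,1]$, where $|\mathsf T_k|\le1$. The denominator satisfies
$$\mathsf T_k(1+\delta)\ge\tfrac12(1+\sqrt\delta)^k\ge\tfrac12\,2^{k\sqrt\delta}=\tfrac12\,2^{6L}\ge3/\epsilon .$$

**Claim 2.** *Let $Z''$ be obtained from $Z'$ by deleting all entries at distance greater than $R$. Then $\|Z'-Z''\|\le\epsilon/3$.*

If $t\le R$, nothing is deleted. By (2), this is always the case when $\beta=R$. So suppose that $t>R$ and $\beta=\ln\alpha$. Then $k<t/2$, and (2) gives $t\le72\Lambda/k\le R^2\le\alpha^2$. Therefore
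$$\frac{R^2}{2t}\ge\frac{kR^2}{144\Lambda}\ge\max\{10\ln\alpha,\,6k\}\ge5\ln\alpha+3k.$$
By Lemma 1, the absolute row sums of the symmetric matrix $Z'-Z''$ are at most
$$2t^26^k\alpha e^{-R^2/(2t)}\le2\cdot6^ke^{-3k}\le2e^{-k}\le\epsilon/3 .$$

**Claim 3.** *There is a symmetric R-Hop matrix $Z$ with $\|Z-Z''\|\le\epsilon/3$ and $\mathcal O(W^2/\epsilon^2)$ nonzeros per row.*

The absolute row sums of $Z''$ are at most $W$. For $e=\{u,v\}$ with $z_e=Z''_{uv}\ne0$, put
$$y_e=\sqrt{|z_e|/(2W)}\,\big(\mathbf 1_u+\operatorname{sgn}(z_e)\mathbf 1_v\big).$$
Lemma 2 applies with $\tau_e=|z_e|/W$, $\tau=1$ and accuracy $\epsilon/(6W)$. The matrix $Z=Z''+2W\sum_e(c_e-1)y_ey_e^{\mathsf T}$ has off-diagonal entries $c_ez_e$, and so has the required properties.

Since $\|M\|\le1$, the three claims give $\|I-M^{1/2}ZM^{1/2}\|\le\epsilon$, which is the asserted accuracy. By (2), the number of nonzeros per row is at most $\kappa^2\epsilon^{-2}e^{\mathcal O(k)}$. ∎

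### 3.2 The Multi-Round Solver

Following [2, 3], we build a crude inverse from a chain and then refine it. Our chain is sparse, and it stops when its matrices have used up the range $R$. The system left at its end is solved by Chebyshev iteration. That iteration runs on a signed sparse matrix which does the work of about $\log s$ ordinary Chebyshev steps in one exchange.

#### 3.2.1 The "Crude" Solver

The signed matrix comes from the following polynomials. The proof of the lemma is in Section 6.

**Lemma 4.** *For an integer $k\ge1$, let*
$$g(x)=\sum_{i=1}^k\frac{1-\mathsf T_i(x)}{i^2(1-x)},\qquad h(x)=(1-x)g(x)^2 .$$
*These polynomials have degree at most $2k-1$, and $W:=\max\{|g|_1,|h|_1\}=e^{\mathcal O(k)}$. For $x\in[0,1)$,*
$$g(x)\ge1,\qquad\tfrac19\min\{1,k^2(1-x)\}\le h(x)\le8 .$$

Fix integers $k\ge1$ and $d\ge0$. They are chosen in Section 3.2.2 so that every use of Lemma 3 below is valid. Write $B_i=P^{2^i}$, $B=B_d$ and $Y=I-B$. The solver uses three ingredients.

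1. For $0\le i<d$, let $A_i$ be the approximation of $B_i$ given by Lemma 3 with $\delta=1/(2d)$.

2. Expand $g(B)$ and $h(B)$ in powers of $B$. Replace each $B^i$ with $i\geq1$ by its approximation from Lemma 3 with $\delta=1/(4kW)$, and call the results $\tilde g$ and $\tilde h$. They are symmetric and R-Hop. They have at most $d_{\max}e^{C_0k}$ off-diagonal nonzeros per row, for an absolute constant $C_0\ge2$. Since $I-B^i\preceq iY$,
$$\pm(\tilde g-g(B))\preceq\tfrac12Y,\qquad\pm(\tilde h-h(B))\preceq\tfrac12Y\preceq\tfrac12h(B).\tag{3}$$

3. We have $Y\succeq\frac12\min\{1,2^d/\kappa\}I$. By Lemma 4 and (3), $\tilde h$ is therefore positive definite with condition number $\mathcal O(1+\kappa/(k^22^d))$. Chebyshev iteration gives a polynomial $Q$ in $\tilde h$ with
$$\tfrac12\tilde h^{-1}\preceq Q\preceq\tfrac32\tilde h^{-1},\qquad\deg Q=\mathcal O\Big(1+\sqrt{\kappa/(k^22^d)}\Big).\tag{4}$$

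> **Algorithm 1: SparseCrudeSolve$(b)$**
> 1. Set $b^{(0)}=b$. For $i=0,\dots,d-1$, set $b^{(i+1)}=(I+A_i)b^{(i)}$.
> 2. Set $x^{(d)}=\tilde g\,Q\,\tilde g\,b^{(d)}$.
> 3. For $i=d-1,\dots,0$, set $x^{(i)}=\frac12\big[b^{(i)}+(I+A_i)x^{(i+1)}\big]$.
> 4. Return $x^{(0)}$.

**Lemma 5.** *Algorithm 1 applies a symmetric operator $Z_0\approx_5M^{-1}$.*

*Proof.* The operator is given by $Z_d=\tilde gQ\tilde g$ and $Z_i=\frac12[I+(I+A_i)Z_{i+1}(I+A_i)]$.

We first show that $Z_d\approx_3Y^{-1}$. By (3), $\tilde g=g(B)+Y^{1/2}XY^{1/2}$ with $\|X\|\le\frac12$. Since $h(B)=Yg(B)^2$,
$$F:=h(B)^{-1/2}\,\tilde g\,Y^{1/2}=I+g(B)^{-1}XY .$$
As $g(B)\succeq I$ and $\|Y\|\le1$, the singular values of $F$ lie in $[\frac12,\frac32]$. By (3) and (4), $\frac13h(B)^{-1}\preceq Q\preceq3h(B)^{-1}$. Thus $Y^{1/2}Z_dY^{1/2}$ lies between $\frac13F^{\mathsf T}F$ and $3F^{\mathsf T}F$. Its spectrum is contained in $[\frac1{12},\frac{27}4]\subset[e^{-3},e^3]$.

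Next let $i<d$. Since $B_i\succeq0$, Lemma 3 gives both $I-A_i\approx_{1/d}I-B_i$ and $I+A_i\approx_{1/d}I+B_i$. Hence
$$(I-A_i^2)^{-1}=\tfrac12\big[(I-A_i)^{-1}+(I+A_i)^{-1}\big]\approx_{1/d}(I-B_{i+1})^{-1}.$$
We combine this with the identity of [2],
$$(I-A_i)^{-1}=\tfrac12\big[I+(I+A_i)(I-A_i^2)^{-1}(I+A_i)\big].$$
If $Z_{i+1}\approx_a(I-B_{i+1})^{-1}$, it follows that $Z_i\approx_{a+1/d}(I-A_i)^{-1}$, and so $Z_i\approx_{a+2/d}(I-B_i)^{-1}$. After $d$ steps we obtain $Z_0\approx_5M^{-1}$. ∎

#### 3.2.2 Length of the Chain

Take
$$k=\max\big\{1,\ \lfloor\min\{\beta,\ln(s+1)\}/C_0\rfloor\big\}.$$
Then $2k-1\le R$, $k\le\ln\alpha$, $e^{C_0k}=\mathcal O(s)$ and $\beta/k=\mathcal O(1+\beta/\ln(s+1))$.

As long as $2^d\le R^2$, both values of $\delta$ used above satisfy $\ln(\alpha/\delta)\le C_1\ln\alpha$, for an absolute constant $C_1\geq1$. Let
$$t_0=\max\{R,\ R^2/(80C_1\ln\alpha)\},$$
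so that $cR^2/\beta\le t_0\le R^2$. Choose $d$ maximal with $(2k-1)2^d\le t_0$. Every power of $P$ that we approximate then has exponent at most $t_0$, so Lemma 3 applies. By maximality, $k^22^d\ge kt_0/4$. Consequently,
$$\deg Q=\mathcal O(1+\Phi),\qquad d\le2\log_2R.\tag{5}$$

#### 3.2.3 The "Exact" Solver

*Proof of Theorem 2(a).* A symmetric R-Hop matrix with at most $q$ off-diagonal nonzeros per row can be applied in $\lceil q/s\rceil$ rounds. Indeed, by König's theorem the bipartite graph of senders and receivers splits into $q$ matchings, and we run $s$ of them per round.

Multiplication by $\tilde g$, $\tilde h$ or $M$ therefore costs $\mathcal O(d_{\max})$ rounds, and multiplication by $A_i$ costs $\mathcal O(d_{\max}d^2)$ rounds. By (5), Algorithm 1 takes $\mathcal O(d_{\max}(\Phi+\log^3(2R)))$ rounds.

Starting from $x=0$, iterate $x\leftarrow x+e^{-5}Z_0(b-Mx)$. By Lemma 5, each iteration multiplies the $M$-norm of the error by at most $1-e^{-10}$. Hence $\mathcal O(\log\frac1\epsilon)$ iterations suffice. ∎

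**Preprocessing:** The sparse matrices depend only on $M$, and Theorem 2 does not count the cost of finding them. Their only non-explicit ingredient is the theorem of [8], for which a polynomial-time version was recently given in [9].

They can also be built locally at a small price. Assume that $\alpha\le n$. In the proof of Lemma 2, take $\lambda=\delta^2/(C\ln n)$ and draw the variables $\xi_e$ independently. The matrix Bernstein inequality [10] and Chernoff's bound then give the lemma with high probability, with $\mathcal O(\log n)$ times as many pairs per node. In Lemma 3, the weights and sampling probabilities at $v$ depend only on $\mathbb N_{2R}(v)$, and the diagonal is found by $t$ one-hop multiplications. With this construction the number of rounds grows by a factor of at most $\mathcal O(\log n)$.

### 3.3 Lower Bounds

Both lower bounds follow from one statement.

**Proposition 1.** *There are absolute constants $C,\epsilon_0>0$ with the following property. For all integers $m,\ell,k\ge1$ and all $\kappa\ge2$, there is an SDDM matrix with unit edge weights, $d_{\max}=3$ and condition number at most $\kappa$ such that:*

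*(i) $|\mathbb N_r(v)|\le16\ell\,2^{r/\ell}$ for all $r$ and $v$, and $2^{\Omega(m)}\le n\le\ell(2mk)^{\mathcal O(m)}$;*

*(ii) if $\epsilon\le\epsilon_0$ and there is an $\epsilon$-accurate $(m\ell,s)$-probe solver with $s\le e^k$, then $\Lambda\le C\ell^2mk$.*

#### 3.3.1 The Network

By [11], there is a connected simple 3-regular graph $X$ with girth greater than $m$ and $2^{\mathcal O(m)}$ nodes. The girth forces it to have $2^{\Omega(m)}$ nodes. A *circulation* is a function on directed edges that changes sign under reversal and sums to zero over the edges leaving each node. Its value on a path is the sum of its values along the path. The next lemma, proved in Section 6, gives a vector-valued circulation that grows only diffusively along *every* short path.

**Lemma 6.** *There are $D=\mathcal O(m)$, a number $K$ with $1\le K=\mathcal O(m^{3/2})$, and a circulation $H$ on $X$ with values in $\mathbb Z^D$, such that:*

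- *$\|H(\gamma)\|\le3K\sqrt{|\gamma|}$ for every path $\gamma$ with $|\gamma|\le m$ edges;*
- *the mean of $\|H(e)\|^2$ over the edges is at least $K^2/16$.*

Let $N=\lceil C_2K\sqrt{mk}\rceil$, where the constant $C_2\ge1$ is fixed in Claim 5. On the node set $V(X)\times(\mathbb Z/N)^D$, join $(x,z)$ to $(y,z+H(x,y))$ for every edge $xy$ of $X$. Keep one connected component. It is a covering of $X$, so every edge of $X$ has the same number of lifts. Replace each edge by a path of $\ell$ edges, and call the resulting graph $\mathcal G$. With $\mathcal L$ its Laplacian, put
$$M=\mathcal L+\mu I,\qquad\mu=12/\kappa .$$
The condition number is at most $6/\mu+1\le\kappa$.

A ball of radius $r$ is covered by at most $2^{\lceil r/\ell\rceil+2}$ subdivided edges, each with at most $2\ell$ nodes. Together with the bounds on $|V(X)|$, $N$ and $D$, this proves (i).

For a directed edge $(u,v)$ of $\mathcal G$ lying over the directed edge $e$ of $X$, set $\Theta(u,v)=H(e)/(\ell N)$. This is a circulation on $\mathcal G$. Define $F(x,z)=z/N\in(\mathbb R/\mathbb Z)^D$, and extend $F$ along the subdivided edges so that $F(v)-F(u)\equiv\Theta(u,v)$. All coordinates of $F$ and $\Theta$ are multiples of $1/(\ell N)$. With $\sigma=K/(\ell N)$, Lemma 6 gives
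$$\|\Theta(e)\|\le3\sigma,\qquad\operatorname{mean}_e\|\Theta(e)\|^2\ge\sigma^2/16.\tag{6}$$

A shortest path $\gamma$ in $\mathcal G$ of length at most $m\ell$ consists of at most $m$ whole subdivided edges and at most two partial ones. The whole edges project to a non-backtracking walk in $X$, which is a path because of the girth. Hence
$$\|\Theta(\gamma)\|\le9\sigma\ell\sqrt m.\tag{7}$$

#### 3.3.2 The Right-Hand Side

A *label* is a pair $a=(\omega,\zeta)$, where $\omega\in\{\pm1\}^D$ and $\zeta\in[0,1)$ is a multiple of $1/(\ell N)$. Let $\mathcal A$ be the set of labels, with the uniform distribution. Each label defines a height and its increments:
$$\eta_a(v)=\big(\langle\omega,F(v)\rangle+\zeta\big)\bmod1\in[0,1),\qquad\theta_a(u,v)=\langle\omega,\Theta(u,v)\rangle .$$
The *source set* of $a$ consists of the nodes where the height wraps around:
$$S_a=\{u:\ \eta_a(u)+\theta_a(u,v)\notin[0,1)\text{ for some neighbor }v\text{ of }u\}.$$

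Let $f_a$ be the vector with $f_a=1$ on $S_a$ and $Mf_a=0$ outside $S_a$. It has the least $M$-norm among all vectors equal to one on $S_a$, so
$$\|f_a\|_M^2\le\|\mathbf 1\|_M^2=\mu n.\tag{8}$$
If $S_a\ne\emptyset$, the maximum principle and connectivity give $0<f_a\le1$, and hence $Mf_a\ge0$ everywhere. In that case put $w_a=\ln(1/f_a)$. If $S_a=\emptyset$, put $w_a=0$.

Finally, let $q_a(u)=\sigma^{-2}\sum_{v\sim u}\theta_a(u,v)^2$, which depends on $a$ only through $\omega$. From (6), the inequality $\mathbb E\langle\omega,y\rangle^4\le3\|y\|^4$, and the fact that all degrees are two or three, we get
$$\big(\mathbb E_a\,q_a(u)^2\big)^{1/2}\le47\ \text{ for all }u,\qquad\bar q:=\mathbb E_{u,a}\,q_a(u)\ge\tfrac18.\tag{9}$$
Here and below, nodes are averaged uniformly.

*Proof of Proposition 1(ii).* We proceed through four claims. The first says that the vectors $f_a$ decay slowly away from their sources.

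**Claim 4.** *If $S_a=\emptyset$, then $q_a\equiv0$. Moreover, $\mathbb E_{u,a}[w_a(u)q_a(u)]\le2\bar q\sqrt\mu/\sigma$.*

Fix $a$ and drop it from the notation. Let $\psi(u)=(\eta(u)-\frac12)^2$. For $u\notin S$, every neighbor $v$ satisfies $\eta(v)=\eta(u)+\theta(u,v)$. Since $\theta$ is a circulation,
$$\sum_{v\sim u}(\psi(v)-\psi(u))=\sigma^2q(u)\qquad(u\notin S).\tag{10}$$
If $S$ is empty, summing (10) over all $u$ gives $q\equiv0$. Otherwise, the inequalities $Mf\ge0$ and $2\cosh z-2\ge z^2$ give
$$0\le\sum_u\frac{(Mf)(u)}{f(u)}=\mu n-\sum_{uv}\Big(\frac{f(u)}{f(v)}+\frac{f(v)}{f(u)}-2\Big)\le\mu n-\sum_{uv}(w(u)-w(v))^2,$$
where $\sum_{uv}$ runs over the undirected edges.

The 1-periodic extension of $(z-\frac12)^2$ is 1-Lipschitz, so $|\psi(u)-\psi(v)|\le|\theta(u,v)|$ on every edge. Since $w$ vanishes on $S$, equation (10), summation by parts and Cauchy–Schwarz give
$$\sigma^2\sum_uw(u)q(u)=-\sum_{uv}(w(u)-w(v))(\psi(u)-\psi(v))\le\sqrt{\mu n}\,\Big(\frac{\sigma^2}2\sum_uq(u)\Big)^{1/2}.$$
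Averaging over $a$ with Jensen's inequality bounds the expectation in the claim by $(\sqrt\mu/\sigma)\sqrt{\bar q/2}$. By (9), $\sqrt{\bar q/2}\le2\bar q$.

The second claim says that a small set of probes misses most sources.

**Claim 5.** *If $C_2$ is large enough, then for every node $v$ and every $U\subseteq\mathbb N_{m\ell}(v)$ with $|U|\le e^k$,*
$$\mathbb E_a\big[q_a(v)\mathbb 1\{S_a\cap U\ne\emptyset\}\big]\le\bar q/4 .$$

For each $u\in U$, take a shortest path from $v$ to $u$, together with its extensions by one edge. This gives at most $4e^k$ walks $\gamma$. By (6) and (7), each has $\|\Theta(\gamma)\|\le12\sigma\ell\sqrt m$. Let $J(\omega)$ be the largest value of $|\langle\omega,\Theta(\gamma)\rangle|$ among them. Hoeffding's inequality and a union bound give
$$(\mathbb EJ^2)^{1/2}\le C\sigma\ell\sqrt{mk}\le C/C_2 .$$

If $J\le\eta_a(v)<1-J$, then all the numbers $\eta_a(v)+\langle\omega,\Theta(\gamma)\rangle$ lie in $[0,1)$, and so $S_a\cap U=\emptyset$. Given $\omega$, the height $\eta_a(v)$ is uniform on the multiples of $1/(\ell N)$ in $[0,1)$, and $J$ is a multiple of $1/(\ell N)$. The condition therefore fails with probability at most $2J$.

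By (9), the expectation in the claim is at most $2\,\mathbb E[q_a(v)J]\le94C/C_2$. We fix $C_2$ so that this is at most $1/32\le\bar q/4$.

Now define
$$r_v^2=\min_U\ \mathbb E_a\big[f_a(v)^2\,\mathbb 1\{S_a\cap U=\emptyset\}\big],$$
where the minimum runs over the sets allowed in Claim 5. Let $U_v$ attain it.

**Claim 6.** *We have $\sum_vr_v^2\ge cn\,e^{-16\sqrt\mu/\sigma}$.*

Call a pair $(v,a)$ *good* if $q_a(v)>0$, $S_a\cap U_v=\emptyset$ and $w_a(v)\le8\sqrt\mu/\sigma$. By Claim 5, and by Markov's inequality applied to Claim 4,
$$\mathbb E_{v,a}\big[q_a(v)\mathbb 1\{(v,a)\text{ is good}\}\big]\ge\bar q/2\ge1/16 .$$
By Cauchy–Schwarz and (9), a pair is good with probability at least $(16\cdot47)^{-2}$. For a good pair, $S_a$ is nonempty by Claim 4, so $f_a(v)\ge e^{-8\sqrt\mu/\sigma}$. This proves the claim.

We now choose the input. With independent standard Gaussians $\xi_a$, let
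$$x^\star=|\mathcal A|^{-1/2}\sum_a\xi_af_a,\qquad b=Mx^\star .$$

**Claim 7.** *For every $(m\ell,s)$-probe solver with $s\le e^k$, we have $\|\tilde x-x^\star\|_M^2\ge\frac\mu{200}\sum_vr_v^2$ with probability at least $4/5$.*

Fix the solver's random bits and a node $v$. Each probe is determined by the earlier answers. So, given the probed set $U$ and the answers, $\xi$ is a standard Gaussian vector conditioned only on the linear equations for $b_u$, $u\in U$.

Since $Mf_a$ vanishes outside $S_a$, the variables $\xi_a$ with $S_a\cap U=\emptyset$ do not occur in these equations. Hence $x_v^\star$ is conditionally Gaussian with variance at least $r_v^2$, while $\tilde x_v$ is fixed. It follows that
$$\Pr\big[|\tilde x_v-x^\star_v|<r_v/10\big]\le1/10 .$$
By Markov's inequality, with probability at least $4/5$ the nodes where this event occurs carry at most half of $\sum_vr_v^2$. The claim follows from $M\succeq\mu I$.

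By (8) and Markov's inequality, $\|x^\star\|_M^2\le5\mu n$ with probability at least $4/5$. An accurate solver succeeds with probability at least $2/3$. These two events and that of Claim 7 therefore occur together with positive probability. Claim 6 then gives $\epsilon^2\ge ce^{-16\sqrt\mu/\sigma}$. Since $1/\sigma\le2C_2\ell\sqrt{mk}$, we obtain
$$\ln(1/\epsilon)\le C+C\ell\sqrt{mk/\kappa}.$$
Taking $\epsilon_0=e^{-2C}$ proves (ii). ∎

#### 3.3.3 From Probes to Rounds

Given $\alpha\ge32R^2$, choose
$$\ell=\big\lceil R/\log_2(\alpha/(16R))\big\rceil .$$
We have $\alpha/(16R)\ge\sqrt{\alpha/8}\ge\alpha^{1/5}\ge2$. It follows that
$$\ell\le R,\qquad\frac R{2\beta}\le\ell\le\frac{6R}\beta,\qquad16\ell\,2^{R/\ell}\le\alpha .$$
By Proposition 1(i), the R-Hop neighborhoods therefore have at most $\alpha$ nodes, whatever $m$ and $k$ are.

*Proof of Theorem 1(b).* Apply Proposition 1 with $m=\lceil R/\ell\rceil$ and $k=\lceil\ln(s+1)\rceil$. If an accurate solver exists, then
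$$\Lambda\le C\ell R\ln(s+1)\le CR^2\ln(s+1)/\beta .$$
For small $c$, this contradicts the hypothesis. ∎

*Proof of Theorem 2(b).* Fix the random bits. Everything that $v$ knows after $T$ rounds can be computed with at most $(s+1)^T$ adaptive probes in $\mathbb N_{RT}(v)$. This follows by induction: first compute what $v$ knows after $T-1$ rounds, and then do the same for the at most $s$ nodes that it selects.

The number of distinct probes is also at most $16\ell\,2^{RT/\ell}\le e^{6\beta T}$, where we use $\ln\ell\le\ln R\le\beta$. Apply Proposition 1 with
$$m=\lceil RT/\ell\rceil,\qquad k=\big\lceil T\min\{\ln(s+1),6\beta\}\big\rceil .$$
If the protocol is accurate, then $\Lambda\le CR^2T^2\min\{\ln(s+1)/\beta,\,1\}$. This gives $T\ge c\,\Phi\ln(1/\epsilon)$. ∎

The construction also gives a separation in terms of the number of nodes.

**Corollary 1.** *Fix $A\ge1$ and $\epsilon\le\epsilon_0$. There are arbitrarily large SDDM matrices with $d_{\max}=3$ and $\kappa=\mathcal O(\log^2n)$ for which every $\epsilon$-accurate probe solver of radius $A\sqrt\kappa$ needs $n^{\Omega(1/\log\log n)}$ probes. At radius $\mathcal O(\sqrt{\kappa\log n})$, polylogarithmically many probes suffice.*

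*Proof.* Apply Proposition 1 with $\ell=1$, $m$ large, $\kappa=(m/A)^2$ and $k=\lfloor c'm\rfloor$, where $c'=c'(A)>0$ is small. By (ii), more than $e^k$ probes are needed. By (i), $\Omega(m)\le\ln n\le\mathcal O(m\log m)$. The last assertion is Theorem 1(a) with $\alpha=n$. ∎

### 3.4 Comparison to Existing Literature

For $s=1$, Theorem 2(a) is never worse than (1), up to a constant factor. On bounded-degree graphs it replaces $\kappa$ by $\sqrt\kappa$ and $\alpha$ by $\sqrt{\log\alpha}$ in the leading term. The second term of (1) includes the set-up of the solver, which we count separately.

One-hop Chebyshev iteration takes $\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ rounds. This rate underlies the decay estimates of Demko, Moss and Smith [4] and the optimal decentralized methods of Scaman et al. [12]. Grouping $R$ of its steps into one round requires $s\approx\alpha$. Lower bounds based on distance alone give $\Omega(\frac{\sqrt\kappa}R\log\frac1\epsilon)$ and do not depend on $s$. For $s=1$, these results leave a gap of a factor $R$, which Theorem 2 closes.

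The distributed Laplacian solvers of [13, 14] use one-hop links, or additional links of unlimited range. Their bounds are stated in terms of $n$ and the topology, and are not comparable with ours.

The closest work on probes is by Andoni, Krauthgamer and Pogrow [5]. They estimate one coordinate, with an $\ell_\infty$ guarantee, from $\mathrm{poly}(\kappa,1/\epsilon,\log n)$ random walks. They prove lower bounds of $\tilde\Omega(\kappa^2)$ for Laplacians and $n^{\Omega(1)}$ for general positive definite matrices. Their probes may be placed anywhere. Corollary 1 shows that restricting the radius makes even SDDM systems require a number of probes superpolynomial in $\kappa$ and $\log n$.

Several of our ingredients come from earlier work.

- Trading the degree of a polynomial against the size of its coefficients, by composing Chebyshev polynomials with powers, is familiar from learning theory and approximate degree [15, 16]. The case $\beta=R$ of Theorem 1 is a matrix counterpart of those tradeoffs.
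- The chain identity is due to Peng and Spielman [2]. Sparsifying walk matrices through resistances along walks, and the stability of such approximations under squaring, are due to Cheng et al. [17]. Lemma 3 adds control of the radius and of every row.
- Abelian covers of high-girth graphs appear in [18], and harmonic coordinates obtained from the cycle space appear in [19]. Lemma 6 reduces their dimension by a Johnson–Lindenstrauss argument. The logarithmic gradient bound in Claim 4 is a discrete form of Moser's estimate [20].

**Special Cases:** Take $s=1$. On a path, where $\kappa=\mathcal O(n^2)$, the time is $\mathcal O\big((n\sqrt{\log(2R)}/R+\log^3(2R))\log\frac1\epsilon\big)$. On a square grid with $\kappa=\mathcal O(n)$, the same bound holds with $\sqrt n$ in place of $n$. The bounds listed in [3] are $\mathcal O(n^2\log\frac1\epsilon)$ and $\mathcal O(n\log\frac1\epsilon)$. Over all graphs of maximal degree three, the optimal time is $\Theta(\sqrt{\kappa/R}\,\log\frac1\epsilon)$ for $R\le\kappa/\log^6\kappa$ and $\epsilon\le\epsilon_0$.

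## 4 Newton Directions for Network Flow Optimization

Consider the network flow problem of [3] on a connected graph, with edge costs whose second derivatives lie in $[\gamma,\Gamma]$. Let $\mathcal L$ be the unweighted Laplacian, with extreme nonzero eigenvalues $\mu_2$ and $\mu_n$. Every dual Hessian $\mathcal H$ is a weighted Laplacian with $\mathcal L/\Gamma\preceq\mathcal H\preceq\mathcal L/\gamma$, and the dual gradient is orthogonal to $\mathbf 1$. One set of sparse matrices therefore serves all Newton iterations.

**Corollary 2.** *Let $\kappa=1+\mu_n/\mu_2$. After a preprocessing that depends only on the topology, an $(R,s)$-protocol computes any Newton direction, to relative error $\epsilon$ in the Hessian norm, in*
$$\mathcal O\Big(d_{\max}\sqrt{\Gamma/\gamma}\,\big(\Phi+\log^3(2R)\big)\log\frac1\epsilon\Big)$$
*rounds.*

*Proof.* The matrix $M=\mathcal L+\mu_2I$ is SDDM with condition number $\kappa$. Let $Z_0\approx_5M^{-1}$ be the operator of Algorithm 1, suitably rescaled. On $\mathbf 1^\perp$ we have
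$$\mathcal H^\dagger/(2\Gamma)\preceq\mathcal L^\dagger/2\preceq M^{-1}\preceq\mathcal L^\dagger\preceq\mathcal H^\dagger/\gamma .$$
The spectrum of $\mathcal H^{1/2}Z_0\mathcal H^{1/2}$ on $\mathbf 1^\perp$ therefore lies in $[e^{-5}/(2\Gamma),\,e^5/\gamma]$. Preconditioned Chebyshev iteration reaches error $\epsilon$ after $\mathcal O(\sqrt{\Gamma/\gamma}\log\frac1\epsilon)$ multiplications by $Z_0$ and $\mathcal H$, and it needs no inner products. ∎

## 5 Conclusion

We determined how the size of the R-Hop neighborhood enters the cost of solving an SDDM system. A one-shot solver must consult $\alpha^{\Theta(\kappa\log^2(1/\epsilon)/R^2)}$ nodes, up to a factor polynomial in $\kappa/\epsilon$. A solver that receives one number per step loses a factor $\Theta(\sqrt{\log\alpha})$ against the limit imposed by distance. Both effects saturate once $\alpha$ is exponential in $R$.

The bounds are optimal as functions of $\kappa,R,\alpha,s$ and $\epsilon$, with $n$ unrestricted. The hard networks for Theorem 2 have size at least exponential in the number of rounds. We do not know whether the factor $\sqrt{\log\alpha}$ is still needed when $n$ is polynomial in $\kappa$, or whether the additive term $\log^3(2R)$ can be lowered.

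## 6 SDDM Solver Proofs

*Proof of Lemma 1.* We recall Carne's argument [6]. If $\Sigma_i$ is a sum of $i$ independent uniform signs, then $P^i=\mathbb E\,\mathsf T_{|\Sigma_i|}(P)$. Each $\mathsf T_j(P)$ is $j$-Hop and has norm at most one. Thus, for $\operatorname{dist}(u,v)=r$ and $1\le i\le t$,
$$(P^i)_{vu}\le\Pr[|\Sigma_i|\ge r]\le2e^{-r^2/(2t)} .$$
Sum over the at most $t$ times $i$ and the at most $\alpha$ nodes $u$ at distance $r$. The continuations of a walk after time $i$ have total weight at most one. ∎

*Proof of Lemma 2.* Theorem 1.4 of [8] states the following. Let $\xi_e$ be independent scalar random variables with finite support, let $z_e$ be vectors, and put $\varsigma^2=\|\sum_e\operatorname{Var}(\xi_e)(z_ez_e^{\mathsf T})^2\|$. Then some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)z_ez_e^{\mathsf T}\|\le4\varsigma$.

We may discard the pairs with $\tau_e=0$. Let $\lambda=\delta^2/64$ and $p_e=\min\{1,\tau_e/\lambda\}$, so that $\sum_{e\ni v}p_e\le\tau/\lambda$. If $p_e=1$, set $c_e=1$. For every other pair $e=\{u,v\}$, let $\xi_e$ be Bernoulli with mean $p_e$, set $c_e=\xi_e/p_e$, and define
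$$z_e=\Big(y_e/\sqrt{p_e},\ \ \sqrt{\lambda/(2\tau)}\,(\mathbf 1_u+\mathbf 1_v)\Big).$$
Then $\|z_e\|^2\le2\lambda$. Both diagonal blocks of the positive semidefinite matrix $\sum_ep_ez_ez_e^{\mathsf T}$ have norm at most one, so its norm is at most two. Hence $\varsigma^2\le4\lambda$, and some outcome has deviation at most $8\sqrt\lambda=\delta$.

The first diagonal block of this deviation gives the spectral bound. The $(v,v)$ entry of the second block gives $\sum_{e\ni v}(\xi_e-p_e)\le2\tau/\lambda$. Counting also the pairs with $p_e=1$, at most $3\tau/\lambda=192\tau/\delta^2$ pairs at $v$ are kept. ∎

*Proof of Lemma 3.* Let $M_t=I-P^t\succeq M$. Summing over the walks of length $t$, we have
$$f^{\mathsf T}M_tf=\frac12\sum_\gamma w(\gamma)\big(f(\gamma_0)-f(\gamma_t)\big)^2+\sum_v\big(1-(P^t\mathbf 1)_v\big)f(v)^2,\tag{11}$$
and all terms are non-negative. Call a walk *short* if any two of its nodes are within distance $R$, and *long* otherwise.

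We first bound the contribution of the long walks. There are none if $t\le R$, so assume that $t\le R^2/(80\ln(\alpha/\delta))$. Fix a position $i$ and a step $(\gamma_{i-1},\gamma_i)=(u,v)$. The rest of $\gamma$ consists of a reversed walk from $u$ and a walk from $v$. If $\gamma$ is long, one of these two reaches distance $\lceil R/2\rceil$ from its start. By Lemma 1, the long walks with this step have total weight at most $4t\alpha e^{-R^2/(8t)}P_{uv}$.

Now use $(f(\gamma_0)-f(\gamma_t))^2\le t\sum_i(f(\gamma_{i-1})-f(\gamma_i))^2$ and $t\le\alpha^2$. The long walks contribute to (11) at most
$$4t^3\alpha e^{-R^2/(8t)}f^{\mathsf T}Mf\le4\alpha^7(\delta/\alpha)^{10}f^{\mathsf T}Mf\le\tfrac\delta2f^{\mathsf T}M_tf .$$

We next sparsify the short walks. For $e=\{u,v\}$, let $w_e$ be the total weight of the short walks from $u$ to $v$, and put $y_e=\sqrt{w_e}\,M_t^{-1/2}(\mathbf 1_u-\mathbf 1_v)$. By (11), $\sum_ey_ey_e^{\mathsf T}\preceq I$.

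For $x\in[0,1)$ we have $1-x^t\ge t(1-x)x^t$. It follows that $M_t^{-1}\preceq I+M^{-1}/t$. Let
$$\rho(\gamma)=\sum_{i:\ \gamma_{i-1}\ne\gamma_i}1/P_{\gamma_{i-1}\gamma_i}.$$
A walk $\gamma$ from $u$ to $v$ contains a simple path from $u$ to $v$. Cauchy–Schwarz along that path gives $(f(u)-f(v))^2\le\rho(\gamma)f^{\mathsf T}Mf$ for all $f$. Equivalently, $(\mathbf 1_u-\mathbf 1_v)^{\mathsf T}M^{-1}(\mathbf 1_u-\mathbf 1_v)\le\rho(\gamma)$. Therefore
$$\|y_e\|^2\le\tau_e:=\sum_{\gamma\text{ short, from }u\text{ to }v}w(\gamma)\big(2+\rho(\gamma)/t\big).$$

Consider the sum of $w(\gamma)\rho(\gamma)$ over all walks of length $t$ from a fixed node. In the term for position $i$, the weight of the $i$-th step cancels, and there are at most $d_{\max}$ choices for that step. The sum is therefore at most $td_{\max}$, which gives $\sum_{e\ni v}\tau_e\le2+d_{\max}$.

Apply Lemma 2 with accuracy $\delta/2$, and define $A$ by
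$$I-A=\operatorname{diag}(\mathbf 1-P^t\mathbf 1)+\sum_{e=\{u,v\}}c_ew_e(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^{\mathsf T}.$$
This matrix is R-Hop and has the stated sparsity. The two errors together lie between $-\delta M_t$ and $\delta M_t$. ∎

*Proof of Lemma 4.* The degree bounds are immediate. The coefficient bound follows from $|(1-\mathsf T_i)/(1-x)|_1\le i3^i$.

Write $x=\cos\varphi$ with $\varphi\in(0,\pi/2]$, and let $y=1-x=2\sin^2(\varphi/2)$. The $i$-th term of $g$ is
$$\Big(\frac{\sin(i\varphi/2)}{i\sin(\varphi/2)}\Big)^2\le\min\Big\{1,\frac2{i^2y}\Big\}.$$
Comparison with an integral gives $g\le2\sqrt{2/y}$, and so $h\le8$. All terms are non-negative and the first equals one, so $g\ge1$.

Every term with $i\varphi\le\pi$ is at least $4/\pi^2$. Since $\pi/\varphi\ge2$, we have $\lfloor\pi/\varphi\rfloor\ge\frac23\pi/\varphi\ge\frac23\sqrt{2/y}$. Thus $g\ge\frac13\min\{k,y^{-1/2}\}$, which gives the lower bound on $h$. ∎

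*Proof of Lemma 6.* Orient the edge set $E$ of $X$. The real circulations form a subspace of $\mathbb R^E$ of dimension at least $|E|/3$. Let $H_0$ be the $\mathbb R^D$-valued circulation whose coordinates are the orthogonal projections onto this subspace of $D$ independent standard Gaussian vectors.

The signed indicator vector of a path $\gamma$ has squared norm $|\gamma|$. So the coordinates of $H_0(\gamma)$ are independent centered Gaussians of variance at most $|\gamma|$. The chi-square tail bound gives
$$\Pr\big[\|H_0(\gamma)\|^2>4D|\gamma|\big]\le(4e^{-3})^{D/2}\le2^{-D}.$$
There are $2^{\mathcal O(m)}$ paths with at most $m$ edges. Moreover, $\sum_e\|H_0(e)\|^2$ is a chi-square variable with at least $D|E|/3$ degrees of freedom. By Chebyshev's inequality, it falls below $D|E|/4$ with probability $\mathcal O(1/D)$. For $D=Cm$ with $C$ a large integer, some outcome therefore satisfies
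$$\|H_0(\gamma)\|\le2\sqrt{D|\gamma|}\ \text{ for all these paths},\qquad\operatorname{mean}_e\|H_0(e)\|^2\ge D/4 .$$

By the integrality theorem for circulations, each coordinate of $4mH_0$ can be rounded to an integer circulation while changing its value on every edge by at most one. Let $H$ be the result, and put $K=4m\sqrt D$. Then
$$\|H(\gamma)\|\le2K\sqrt{|\gamma|}+|\gamma|\sqrt D\le3K\sqrt{|\gamma|}.$$
The root mean square of $\|H(e)\|$ is at least $K/2-\sqrt D\ge K/4$. ∎
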